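# Fold/Unfold with Differential Replacement and a List Library Is Complete for Word Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Angelis, Fioravanti, Pettorossi and Proietti verify Constrained Horn Clauses (CHCs) on Algebraic Data Types (ADTs) by transforming them into clauses on integers, using fold/unfold rules and differential replacement. We prove a completeness theorem for these rules. Suppose that a set of CHCs has a model given by quantifier-free formulas about concatenation, reversal and regular properties of integer lists, without length constraints. Add a small library of list functions, and a trivially true atom to each goal. Then the rules derive ADT-free clauses that have a model definable in linear integer arithmetic. In particular, a sound and complete ADT removal algorithm terminates on all goals over `append` and `reverse`, however their variables are shared. The main step is a theorem on induction: every valid formula of this kind follows from a fixed list of lemmas by one induction on total length, with the formula itself as the induction hypothesis. Completeness of the rules fails without differential replacement. By a recent undecidability theorem, it also fails when goals may compare lengths. Our algorithm is enumerative, and we give no complexity bound.

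## 1 Introduction

Many properties of programs on lists and trees can be stated as satisfiability problems for CHCs. De Angelis, Fioravanti, Pettorossi and Proietti [1] attack such problems by removing the ADTs and passing the result to a solver for linear integer arithmetic (LIA). Besides folding and unfolding, they use a rule called *differential replacement*, which is meant to do the work of lemmas in an inductive proof.

The method can fail in three ways. The transformation may diverge, it may turn satisfiable clauses into unsatisfiable ones, or its output may have no model that an LIA solver can express. The authors ask for classes of CHCs on which a sound and complete removal terminates. Their earlier termination theorem [2] forbids cycles of shared ADT variables in goals, so it excludes even the premise $xy=yx$.

The difficulty is already present for `append` alone, because goals over `append` express arbitrary systems of word equations. These systems are decidable [13]. However, fold/unfold and cyclic proof methods have been shown to succeed only on special classes, such as quadratic or one-variable equations [11, 15, 17]. Quantifier-free structural induction cannot even prove right cancellation for `append` [6].

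We show that the rules of [1], supplied with a library of elementary list functions, avoid all three failures on the whole quantifier-free theory of concatenation. A *word formula* is a quantifier-free formula about concatenation, reversal, prefixes, regular properties, and linear arithmetic on named elements. It cannot compare lengths. Our contributions are the following.

1. Every valid word formula has a proof by a single induction on total length from a fixed list of lemmas (Theorem 2). The formula does not have to be generalized.
2. If a finite set of CHCs has a model given by word formulas, then the rules transform it, together with the library, into an ADT-free set with an LIA-definable model (Theorem 1). The recursion in the clauses is unrestricted. ADTs other than lists are handled through abstractions to lists.
3. A sound and complete removal algorithm terminates on every such set and on every unsatisfiable set (Theorem 3). Hence it terminates on all goals over `append`, `snoc`, `reverse`, membership and list disequality.
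4. Without differential replacement, Theorem 1 fails for a goal with two `append` atoms (Theorem 4). By the undecidability result of [5], it does not extend to all satisfiable goals over `append` and `len` (Proposition 1).

These are results about the rules of [1]. We make no termination claim for the particular strategy implemented there.

Section 2 illustrates the idea. Sections 3 and 4 give the definitions and state the main theorem. Section 5 proves the theorem on induction, and Section 6 turns it into a transformation. Section 7 proves the negative results, and Section 8 discusses earlier work.

## 2 A Motivating Example

Consider the following property of lists $x,y$ and an integer $e$:

$$xy=yx\ \wedge\ x\neq\varepsilon\ \wedge\ e\in y\ \rightarrow\ e\in x .$$

Take a counterexample of minimal total length. If $|y|\le|x|$, then $y$ is a prefix of $x$, and so $e\in x$. Otherwise $y=xy'$, where $y'$ is obtained by cutting $y$ at position $|x|$. Cancellation gives $xy'=y'x$, so $(x,y')$ is a shorter counterexample. This proof uses only cutting, pasting and general facts about lists.

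Now let `neq` be list disequality, and consider these clauses:

```
1. append([],Y,Y).
2. append([E|X],Y,[E|Z]) :- append(X,Y,Z).
3. false :- append(X,X,A), append(Y,Y,B), append(A,B,C), append(Z,Z,C),
            append(X,Y,U), append(Y,X,V), neq(U,V).
```

Goal 3 states that $xxyy=zz$ implies $xy=yx$, a case of the Lyndon–Schützenberger theorem [12]. It is much less evident how a counterexample could be shortened.

We will prove that a proof of the same shape always exists. For every valid word formula there are finitely many cut-and-paste operations, one of which provably shortens any alleged counterexample. Differential replacement inserts these operations into a clause, and folding applies the induction hypothesis.

## 3 Constrained Horn Clauses and Word Models

We use the terminology of [1]. A *constraint* is a Boolean combination of linear inequalities over $\mathbb Z$. Booleans are coded as integers. A *clause* has the form $H\leftarrow c,B$, where $c$ is a constraint and $B$ is a conjunction of atoms. It is a *goal* if $H$ is *false*, and *definite* if $H$ is an atom.

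Integer terms in atoms are variables, and a repeated integer variable abbreviates an equality constraint. A clause *has basic types* if all arguments of its atoms are integers. We write $\mathit{Definite}(P)$ for the definite clauses of $P$, and $M(D)$ for the least model of a set $D$ of definite clauses. A model is *LIA-definable* if it interprets each predicate by a constraint.

Let $S$ be a finite monoid whose elements are coded as integers, and let $\kappa:\mathbb Z\times\mathbb Z^m\to S$ be definable by a constraint. For a tuple $v$ of parameters, put

$$\mu_v([e_1,\dots,e_n])=\kappa(e_1,v)\cdots\kappa(e_n,v).$$

Conditions on $\mu_v(x)$ express regular properties, such as "$v$ occurs in $x$", "all elements of $x$ are at most $v$", or "$x$ has even length". Finitely many such properties can be combined by taking a product of monoids.

**Definition 1.** *Word terms* are built from list variables, $\varepsilon$ and singletons $[e]$ by concatenation and reversal $t^R$. A *word formula* is a Boolean combination of:

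- prefix atoms $s\sqsubseteq t$, where $s,t$ are word terms;
- atoms $\mu_v(t)=\sigma$, where $\sigma\in S$;
- linear inequalities among integer variables.

Here $e$ and the components of $v$ are integer variables or numerals. A formula is *valid* if it holds for all integers and all finite integer lists.

Equality of lists is expressed by two prefix atoms.

An *abstraction* $\alpha$ maps the values of some ADTs to integer lists. It has one equation $\alpha(C(Y_1,\dots,Y_k))=t$ for each constructor $C$ of those ADTs. The right side is a word term in the integer variables $Y_i$ and the expressions $\alpha(Y_j)$. Examples are the identity on lists and the flattening of trees.

**Definition 2.** A *word interpretation* of a finite set $P$ of clauses consists of $S$, $\kappa$, an abstraction $\alpha$, and a word formula $\varphi_p$ for each predicate $p$. The variables of $\varphi_p$ stand for the integer arguments of $p$ and the abstractions of its other arguments.

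The *verification condition* of a clause $H\leftarrow c,A_1,\dots,A_n$ is

$$c\wedge\varphi_{A_1}\wedge\dots\wedge\varphi_{A_n}\rightarrow\varphi_H .$$

Here $\varphi_A$ is the instance of $\varphi_p$ for the atom $A$, and $\varphi_{\mathit{false}}$ is false. We expand $\alpha$ on constructor terms, and read each remaining $\alpha(X)$ as a list variable. The interpretation is a *word model* if all verification conditions are valid.

A word model defines a model of $P$. Conversely, if $\alpha$ maps each abstracted ADT onto $\mathbb Z^*$, then every word interpretation that defines a model is a word model.

For example, the least models of `append`, `snoc`, `reverse` and `neq` are given by $z=xy$, $z=x[e]$, $z=x^R$ and $x\ne y$. Thus every satisfiable set of goals over these predicates has a word model.

## 4 Transformation Rules and the Library

### 4.1 The transformation rules

We recall the rules of [1]. They act on a set $P_0$ whose predicates have *levels* $\ell$, such that no body atom has a higher level than the head. The head *false* is above all levels. The notation $F(X;Y)$ denotes a conjunction that is total and functional from the inputs $X$ to the outputs $Y$.

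- **(R1) Definition.** Add a clause $\mathit{newp}(Z)\leftarrow d,B$, where $\mathit{newp}$ is new, the predicates of $B$ occur in $P_0$, and the variables $Z$ occur in the body. Its level is the maximal level in $B$.
- **(R2) Unfolding.** Replace a clause by its resolvents with $P_0$ on one atom whose predicate occurs in $P_0$. Resolvents with unsatisfiable constraints are omitted.
- **(R3) Folding.** Given a definition $K\leftarrow d,B$, replace $B\vartheta$ by $K\vartheta$ in a clause $H\leftarrow c,G$. This requires that $c$ entail $d\vartheta$ and that $\ell(H)\ge\ell(K)$.
- **(R4) Clause deletion.** Delete a clause whose constraint is unsatisfiable.
- **(R5) Functionality.** Replace $F(X;Y),F(X;Z)$ by $F(X;Y)$, identifying $Y$ and $Z$.
- **(R6) Totality.** Delete $F(X;Y)$ if $Y$ occurs nowhere else in the clause.
- **(R7) Differential replacement.** Given a definition $\mathit{diff}(Z)\leftarrow d,F(X;Y),R(V;W)$, replace $F(X;Y)$ by $R(V;W),\mathit{diff}(Z)$ in a clause $H\leftarrow c,G$. This requires that $W$ be new for the clause, that $c$ entail $d$, and that $\ell(H)>\ell(\mathit{diff})$.

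Throughout, R5–R7 rely only on the totality and functionality that a translated function has by construction, from its arguments to its result.

A transformation sequence $P_0\Rightarrow\dots\Rightarrow P_n$ satisfies *Condition* (U) if each definition used for folding is itself unfolded, at some step, on an atom of its own level. We use the following facts.

**Soundness** [1, Theorems 1 and 2, Lemma 2]. *Suppose that (U) holds, and let Defs be the set of definitions introduced. If $P_n$ is satisfiable, then so is $P_0$. Moreover, $M(\mathit{Definite}(P_0)\cup\mathit{Defs})\subseteq M(\mathit{Definite}(P_n))$.*

### 4.2 The library

The library consists of the usual clausal translations of the following functions. Their names are taken to be new for $P$.

```
one = 1        minus(i,j) = i-j        half(i) = floor(i/2)
nil = []       unit(e) = [e]

len([]) = 0         len(e::x) = 1 + len(x)
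nth([],i) = 0       nth(e::x,i) = if i=0 then e else nth(x,i-1)
hom([],v) = 1_S     hom(e::x,v) = kappa(e,v) * hom(x,v)
app([],y) = y       app(e::x,y) = e::app(x,y)
rev([]) = []        rev(e::x) = app(rev(x),unit(e))
sub([],a,b) = []    sub(e::x,a,b) = e::sub(x,a-1,b-1)   if a <= 0 < b
                    sub(e::x,a,b) = sub(x,a-1,b-1)      otherwise
lcp(e::x,f::y) = if e=f then 1 + lcp(x,y) else 0
lcp = 0 on each of the other three pairs of constructors
```

The conditionals of `nth` and `lcp`, and the product in $S$, are written as constraints. Thus the recursive call is always made. The library also contains a predicate `abs` for $\alpha$, with one clause per constructor, in which the right side is computed by the functions above. Finally, it contains two predicates that have no outputs and are always true:

```
list([]).    list([E|X]) :- list(X).
case(I,J) :- I=<J.    case(I,J) :- I>J.
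```

Only `hom` and `abs` depend on the interpretation.

Let $P^+$ be obtained from $P$ by adding the library, and adding to each goal an atom $\mathit{nil}(U)$ with $U$ new. This does not affect satisfiability. We give level 4 to the predicates of $P$, level 3 to `list`, level 2 to `rev` and `abs`, and level 1 to the rest.

We say that $P$ *reduces to* $T$ if a sequence satisfying (U) leads from $P^+$ to $\mathit{Definite}(P^+)\cup T$, where $T$ has basic types and contains only new predicates. By soundness, if $T$ is satisfiable then so is $P$.

**Theorem 1 (Completeness of the rules).** *If a finite set $P$ of CHCs has a word model, then, with the library for that model, rules R1–R7 reduce $P$ to a set that has an LIA-definable model.*

The proof occupies the next two sections.

## 5 Completeness of Induction for Word Formulas

### 5.1 Basic lemmas and certificates

A *library term* is built from variables by library functions other than `abs`. Numerals abbreviate terms built from `one` and `minus`. A *library formula* is a constraint with integer-valued library terms in place of its variables. For such a formula $\psi$, let $\psi^\circ$ be the constraint obtained by reading distinct integer-valued terms as independent variables.

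We write $|x|$, $x[i]$ and $\mu(x)$ for $\mathit{len}(x)$, $\mathit{nth}(x,i)$ and $\mathit{hom}(x,v)$. Word formulas become library formulas when $s\sqsubseteq t$ is read as $\mathit{lcp}(s,t)=|s|$.

The *basic lemmas* are the following true statements.

- **(B0)** $|x|\ge0$ and $\mu(x)\in S$.
- **(B1)** $i=j\rightarrow x[i]=x[j]$.
- **(B2)** $|\mathit{nil}|=0$ and $\mu(\mathit{nil})=1_S$.
- **(B3)** For $z=\mathit{unit}(e)$: $|z|=1$; $\ \mu(z)=\kappa(e,v)$; $\ k=0\rightarrow z[k]=e$.
- **(B4)** For $z=\mathit{app}(x,y)$: $|z|=|x|+|y|$; $\ \mu(z)=\mu(x)\mu(y)$; $\ 0\le i=k<|x|\rightarrow z[k]=x[i]$; $\ (0\le j\wedge k=|x|+j)\rightarrow z[k]=y[j]$.
- **(B5)** For $z=\mathit{rev}(x)$: $|z|=|x|$; $\ (0\le i<|x|\wedge i+k=|x|-1)\rightarrow z[k]=x[i]$.
- **(B6)** For $z=\mathit{sub}(x,a,b)$ and $a^+=\max(a,0)$: $|z|=\max(0,\min(b,|x|)-a^+)$; $\ (0\le k<|z|\wedge i=a^++k)\rightarrow z[k]=x[i]$.
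- **(B7)** For $m=\mathit{lcp}(x,y)$ and $n=\min(|x|,|y|)$: $0\le m\le n$; $\ 0\le i=j<m\rightarrow x[i]=y[j]$; $\ i=j=m<n\rightarrow x[i]\ne y[j]$; $\ m=|x|=|y|\rightarrow\mu(x)=\mu(y)$.
- **(B8)** $\mathit{one}=1$; $\ \mathit{minus}(i,j)=i-j$; $\ 2\,\mathit{half}(i)\le i\le2\,\mathit{half}(i)+1$.

For a tuple $\bar x$ of lists, let $\|\bar x\|$ be the sum of their lengths.

**Definition 3.** Let $\psi(\bar x,\bar v)$ be a library formula with list variables $\bar x$ and integer variables $\bar v$. A *candidate* for $\psi$ consists of a finite conjunction $\Gamma$ of instances of basic lemmas and tuples $\bar t_1,\dots,\bar t_r$ of list-valued terms. All terms are over the variables $\bar x,\bar v$. The candidate is a *certificate* if the following constraint is valid in LIA:

$$\Big(\Gamma\wedge\bigwedge_{i=1}^r\big(\|\bar t_i\|<\|\bar x\|\rightarrow\psi(\bar t_i,\bar v)\big)\ \rightarrow\ \psi(\bar x,\bar v)\Big)^\circ .$$

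It is decidable whether a candidate is a certificate.

**Theorem 2 (Completeness of induction).** *A word formula is valid if and only if it has a certificate.*

A certificate excludes a counterexample of minimal total length, which proves one direction. For the other, we will show that a formula without a certificate has a shortest counterexample among words of possibly nonstandard length. We first prove that such a counterexample must be finite.

### 5.2 Shortening nonstandard words

Let $\Lambda$ be an ordered abelian group with least positive element $1$, in which every $\lambda$ has a half $\lfloor\lambda/2\rfloor$. Intervals are taken in $\Lambda$. A *$\Lambda$-word* $x$ is a function on an interval $[0,|x|)$. It is *finite* if $|x|\in\mathbb N$, and *infinite* otherwise. Concatenation, reversal and factors $x[a,b)$ are defined as usual. A word $x$ has *period* $p>0$ if $x[i]=x[i+p]$ whenever both are defined.

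A *word system* is a set $\mathcal W$ of $\Lambda$-words, with a homomorphism $\mu$ from $\mathcal W$ to a finite monoid, such that:

- $\mathcal W$ is closed under concatenation, reversal and taking factors;
- any two words of $\mathcal W$ have a longest common prefix.

No induction principle is assumed for $\Lambda$, and only finitely many words may be concatenated at a time.

**Lemma 1 (Shortening).** *Let $F$ be a finite subset of a word system $\mathcal W$ that contains an infinite word. There is a map $h:F\to\mathcal W$ such that:*

- (H1) *$h(xy)=h(x)h(y)$ whenever $x,y,xy\in F$;*
- (H2) *$h(x^R)=h(x)^R$ whenever $x,x^R\in F$;*
- (H3) *$\mu(h(x))=\mu(x)$;*
- (H4) *$h(x)=x$ if $x$ is finite;*
- (H5) *$|h(x)|\le|x|$ for all $x\in F$, with strict inequality for some $x$.*

The proof needs a fact about linear equations.

**Lemma 2.** *For every $N\in\mathbb N$ there is a positive $c\in\mathbb N$ with the following property. Let $D$ be a set of at most $N$ positive elements of $\Lambda$, with maximum $\lambda^*$. Then there is a nonzero function $f:D\to\{0,\dots,c\}$ such that:*

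- *$f(\lambda+\lambda')=f(\lambda)+f(\lambda')$ whenever $\lambda,\lambda',\lambda+\lambda'\in D$;*
- *$f(\lambda)>0$ implies $c\lambda\ge\lambda^*$.*

*Proof.* The nonnegative real functions on $D$ that satisfy these additive relations form a rational polyhedral cone. Only finitely many cones arise for a given $N$. Hence there is $B$, depending only on $N$, such that the cone is generated by at most $B$ nonzero integer vectors $f_j$ with entries at most $B$.

The function

$$\rho(\lambda)=\sup\{a/b\mid a,b\in\mathbb N,\ b>0,\ a\lambda^*\le b\lambda\}$$

is additive, so $\rho=\sum_j t_jf_j$ with $t_j\ge0$. Since $\rho(\lambda^*)=1$, some $t_j$ is at least $1/B^2$. For this $j$, if $f_j(\lambda)>0$ then $\rho(\lambda)\ge1/B^2$. Take $f=f_j$ and $c=B^2+1$. ∎

*Proof of Lemma 1.* We may close $F$ under reversal. Let $L$ be the maximal length in $F$. Call $\lambda\ge0$ *large* if $k\lambda\ge L$ for some $k\in\mathbb N$, and *small* otherwise. A word is large or small according to its length. Finite words are small.

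A *triple* is an equality $z=xy$ with $x,y,z\in F$. Let $n$ be the number of triples, and take $c$ from Lemma 2 for $N=6n+1$. Choose a positive integer $\omega$ such that $\sigma^\omega$ is idempotent for every element $\sigma$ of the finite monoid. Put

$$K=c\,\big((c+1)\omega+2\big).$$

**Case 1: some word of $F$ has a large factor $u$ with a period $p$ such that $Kp\le|u|$.**

Fix $u$ and $p$. A *run* of a word is a maximal interval of length at least $2p$ on which the word has period $p$. The *core* of a run $[a,b)$ is $[a+p,b-p)$.

Every $p$-periodic interval $[a,b)$ of $x$ of length at least $2p$ lies in a run. Indeed, the longest common prefix of $x[a,|x|)$ and $x[a+p,|x|)$ determines the right end of the run. Reversal gives the left end.

If two $p$-periodic intervals overlap in length at least $p$, then their union is $p$-periodic. Hence distinct runs overlap in length less than $p$, and their cores are disjoint. Also, no position lies in three runs, since the middle one would have length less than $2p$.

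For a triple $z=xy$, a run $[a,b)$ of $z$ is *crossing* if $a<|x|<b$. There are at most two crossing runs, and each has a left part in $x$ and a right part in $y$. By maximality, the runs of $x$ are the runs of $z$ that lie inside $x$, together with those left parts that have length at least $2p$. The symmetric statement holds for $y$.

Let $D$ consist of the length of a run containing $u$, and the lengths of all crossing runs and of their parts. Then $|D|\le6n+1$, and its maximum $\lambda^*$ is large and at least $Kp$. Take $f$ from Lemma 2, and set $f=0$ outside $D$. We have

$$f(\lambda)>0\quad\Longrightarrow\quad c\lambda\ge\lambda^*\ \text{ and }\ \lambda\ge\big((c+1)\omega+2\big)p. \tag{1}$$

Define $h(x)$ by deleting, from the core of each run of length $\lambda$, an interval of length $f(\lambda)\omega p$. By (1) there is room to do so. The affected cores are disjoint, and each has a length $\lambda'$ with $2c\lambda'\ge\lambda^*$. As $\lambda^*$ is large, there are finitely many of them. Thus $h(x)\in\mathcal W$.

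Deleting an interval of length $jp$, with $j\in\mathbb N$, from a $p$-periodic word leaves a prefix of that word. So $h(x)$ does not depend on where in the core we delete. We may also split a deletion into several deletions whose lengths are such multiples of $p$.

For (H1), let $z=xy$, and perform in $z$ the deletions chosen for $x$ and for $y$. A run that is not crossing loses the prescribed amount. A crossing run whose parts have lengths $\lambda',\lambda''$ loses

$$\big(f(\lambda')+f(\lambda'')\big)\,\omega p=f(\lambda'+\lambda'')\,\omega p$$

from its core. Here we use that a part with a positive value of $f$ is itself a run, by (1). Thus $h(x)h(y)=h(z)$.

Property (H2) holds because reversal preserves runs and cores. For (H3), an affected core has the form $w^{(f(\lambda)+1)\omega}w'$ with $|w|=p$, by (1). It is replaced by $w^\omega w'$, which has the same image under $\mu$. Property (H4) holds because only large runs are affected. Finally, some $\lambda\in D$ has $f(\lambda)>0$, and by (1) it is the length of a run of a word in $F$. This gives (H5).

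**Case 2: there is no such factor.**

Let $l_0=L$ and $l_{k+1}=\lfloor l_k/2\rfloor$ for $k\in\mathbb N$. All $l_k$ are large. Call $l=l_k$ a *scale* if every large word of $F$ has length at least $2l$. This holds for all but finitely many $k$.

Fix a scale $l$. The *critical words* are the prefixes and suffixes of length $2l$ of the large words in $F$. There are at most $2|F|$ of them, and their set is closed under reversal. A *mark* of a large $x\in F$ is a position $t\in[l,|x|-l]$ such that $x[t-l,t+l)$ is critical. In particular, $l$ and $|x|-l$ are marks.

Suppose two marks at distance $p\le 2l$ carry the same critical word. That word then has period $p$, so $Kp>2l$ by the assumption of this case. Hence a closed interval of length $2l$ contains at most $2K|F|$ marks. Since $l$ is large, $x$ has finitely many marks. Cutting at them gives

$$x=\mathit{pre}(x)\,b_1\cdots b_s\,\mathit{suf}(x),\qquad|\mathit{pre}(x)|=|\mathit{suf}(x)|=l .$$

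Call the $b_i$ *blocks*, and let $\beta(x)$ be their sequence.

Consider a triple $z=xy$ with $z$ large. Whether $t$ is a mark depends only on the factor of length $2l$ around $t$. Therefore there is a sequence $\gamma$ of blocks, the *seam* of the triple, as in the following table. We write $\hat\gamma$ for its product.

| | $\beta(z)$ | equalities of words |
|---|---|---|
| $x,y$ large | $\beta(x)\,\gamma\,\beta(y)$ | $\hat\gamma=\mathit{suf}(x)\mathit{pre}(y)$, $\ \mathit{pre}(z)=\mathit{pre}(x)$, $\ \mathit{suf}(z)=\mathit{suf}(y)$ |
| $x$ small | $\gamma\,\beta(y)$ | $\mathit{pre}(z)\hat\gamma=x\,\mathit{pre}(y)$, $\ \mathit{suf}(z)=\mathit{suf}(y)$ |
| $y$ small | $\beta(x)\,\gamma$ | $\hat\gamma\,\mathit{suf}(z)=\mathit{suf}(x)\,y$, $\ \mathit{pre}(z)=\mathit{pre}(x)$ |

In each row $|\hat\gamma|\le2l$, so $\gamma$ has at most $2K|F|$ blocks.

List the blocks of all seams, taking the triples in a fixed order, and then list their reversals. The *type* of $l$ records:

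- the number of blocks in each seam;
- which entries of the list are equal words;
- the images under $\mu$ of all entries, and of $\mathit{pre}(x)$ and $\mathit{suf}(x)$ for each large $x\in F$.

There are finitely many types, so infinitely many scales have the same type. Let $l$ be one of these scales, and let $s\in\mathbb N$ bound the number of blocks in each word at scale $l$. Choose a scale $l'$ of the same type with $(s+1)l'<l$. Primes will refer to $l'$.

Let $g$ map each entry of the list for $l$ to the corresponding entry for $l'$, and fix all other words. Since the types agree, $g$ is well defined, commutes with reversal, and preserves $\mu$. It also maps each seam $\gamma$ to $\gamma'$, block by block.

Put $h(x)=x$ for small $x$. For large $x$ with $\beta(x)=(b_1,\dots,b_q)$, put

$$h(x)=\mathit{pre}'(x)\,g(b_1)\cdots g(b_q)\,\mathit{suf}'(x).$$

Write $G(x)$ for the middle product. If $z=xy$ with $x,y$ large, then the first row of the table, used at both scales, gives

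$$h(x)h(y)=\mathit{pre}'(x)\,G(x)\,\hat\gamma'\,G(y)\,\mathit{suf}'(y)=h(z).$$

If $x$ is small and $y$ is large, then the second row gives

$$x\,h(y)=\mathit{pre}'(z)\,\hat\gamma'\,G(y)\,\mathit{suf}'(z)=h(z).$$

The third row is symmetric. If $z$ is small, then all three words are fixed. This proves (H1).

Reversal preserves marks and commutes with $g$, which gives (H2). Properties (H3) and (H4) hold by construction. Finally, $|g(b)|\le|b|+2l'$ for every block $b$. So for every large $x$,

$$|h(x)|\le|x|-2l+2(s+1)l'<|x| .$$

This proves (H5). ∎

### 5.3 Proof of Theorem 2

Suppose that the word formula $\psi(\bar x,\bar v)$ has no certificate. Using terms over $\bar x,\bar v$, let $\Sigma$ consist of:

- all instances of the basic lemmas;
- all formulas $\|\bar t\|<\|\bar x\|\rightarrow\psi(\bar t,\bar v)$;
- the formula $\neg\psi(\bar x,\bar v)$.

Every finite subset of $\Sigma^\circ$ has a solution in $\mathbb Z$. By compactness, $\Sigma^\circ$ has a solution in an elementary extension $\mathcal Z$ of $(\mathbb Z,0,1,+,\le)$. Let $\Lambda\subseteq\mathcal Z$ be the set of values of integer-valued terms. By (B8), it is a subgroup that contains $1$ and is closed under halving.

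Each list-valued term $t$ denotes a $\Lambda$-word. Its length is the value of $|t|$. Its letter at position $i$ is the value of $t[s]$, for any term $s$ of value $i$. This is well defined by (B0) and (B1). Let $\mathcal W$ be the set of these words.

By (B2)–(B6), the list operations have their intended meaning, and $\mathcal W$ is closed under concatenation, reversal and factors. By (B7), `lcp` gives the length of the longest common prefix. In particular, if $s$ and $t$ denote the same word, then $\mathit{lcp}(s,t)=|s|=|t|$, and so their `hom` values agree.

Let $\mu$ be the tuple of the maps $\mathit{hom}(\cdot,v)$, for the finitely many parameter tuples $v$ in $\psi$. By (B0), (B2) and (B4), it is a homomorphism to a power of $S$. Thus $\mathcal W$ is a word system.

Moreover, $\psi(\bar t,\bar v)^\circ$ holds exactly when $\psi$ is true of the words denoted by $\bar t$. Hence $\bar x$ denotes a counterexample $\bar w$ to $\psi$ in $\mathcal W$, and no counterexample with the same integer values has smaller total length.

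Suppose that some component of $\bar w$ is infinite. Let $F$ contain the components of $\bar w$ and the values of all word subterms of $\psi$. For each prefix atom, with sides of values $a$ and $b$, add the following witnesses to $F$.

- If $a\sqsubseteq b$, write $b=ad$ and add $d$.
- Otherwise let $u$ be the longest common prefix. Then $a=ued$ with $|e|=1$, and either $b=u$, or $b=ue'd'$ with $|e'|=1$ and $e'\ne e$. Add $u,e,d,ed$, and in the second case also $e',d',e'd'$.

Apply Lemma 1. By (H1), (H2) and (H4), a subterm with value $a$ at $\bar w$ has value $h(a)$ at $h(\bar w)$. The witnesses show that each prefix atom keeps its truth value. By (H3), so does each $\mu$-atom. Thus $h(\bar w)$ is a counterexample with the same integer values.

By minimality and (H5), no component of $\bar w$ changes its length. Then no subterm value changes its length. Neither does any witness: if $z=xy$ is a triple and $|h(z)|=|z|$, then (H1) and (H5) force $|h(x)|=|x|$ and $|h(y)|=|y|$. This contradicts the strict inequality in (H5).

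So all components of $\bar w$ are finite. For words of these fixed lengths, $\neg\psi$ is equivalent to a constraint on their letters and on $\bar v$. By (B2)–(B4), the same constraint serves in $\mathcal W$ and for ordinary lists. It has a solution in $\mathcal Z$, and hence in $\mathbb Z$. Therefore $\psi$ is not valid. ∎

## 6 An Algorithm for ADT Removal

Fix a word interpretation of $P$ and a candidate for each verification condition. We construct a set $T$ to which $P$ reduces. Along the way we assign a constraint, its *meaning*, to each new predicate. We check that the meanings form a model of $T$ whenever the candidates are certificates.

Difference predicates will have no arguments. Every other new predicate takes all integer variables of its definition as arguments. If a required variable $V$ occurs in no atom, we add the constraint $V=V$.

### 6.1 Editing a clause

A *spare atom* is an atom $\mathit{nil}(U)$ whose variable occurs nowhere else in the clause.

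**Lemma 3.** *Let a clause have a spare atom and a head of level greater than $n\ge1$. The rules can:*

- (a) *add a library atom of level at most $n$, with a new output variable if it has an output;*
- (b) *duplicate a library atom $f(X;Y)$ of level at most $n$;*
- (c) *delete such an atom.*

*The clause again has a spare atom. Its only other change is the addition of nullary atoms that are defined by facts.*

*Proof.* For (a), let $A$ be the atom to be added. Define $\mathit{diff}\leftarrow\mathit{nil}(U),A,\mathit{nil}(U')$. By R7, replace the spare atom $\mathit{nil}(U)$ with $A,\mathit{nil}(U'),\mathit{diff}$.

For (b), do the same with the total, functional conjunction $f(X;Y'),f(X;Y')$ in place of $A$. Then apply R5 to $f(X;Y)$ and one of the two new atoms.

For (c), define $\mathit{diff}\leftarrow f(X;Y),\mathit{nil}(U')$. By R7, replace $f(X;Y)$ with $\mathit{nil}(U'),\mathit{diff}$. Then remove $\mathit{nil}(U')$ by R6.

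In each case $\ell(\mathit{diff})\le n$, and R6 turns the definition of $\mathit{diff}$ into a fact. ∎

We give these nullary predicates the meaning *true* and omit them below. The last spare atom of a clause is removed by R6.

For a library formula $\psi$, let $\mathit{Fl}(\psi)$ be its *flattening*. This conjunction has one variable for each subterm and one library atom for each subterm that is not a variable. We regard $\psi^\circ$ as a constraint on these variables.

### 6.2 Deriving the basic lemmas

Let $\mathit{obs}(X)$ abbreviate

$$\mathit{len}(X,N),\ \mathit{nth}(X,I,E),\ \mathit{hom}(X,V,M).$$

The variables $N,I,E,M$ are new for each occurrence, while $V$ is shared. Introduce definitions with the following bodies and meanings.

| predicate | body | meaning |
|---|---|---|
| $\mathit{lem}_0$ | $\mathit{obs}(X)$ | (B0) |
| $\mathit{lem}_1$ | $\mathit{obs}(X),\mathit{obs}(X)$ | (B0), (B1), equal lengths and equal `hom` values |
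| $\mathit{lem}_f$, for $f$ among `nil`, `unit`, `app`, `rev`, `sub`, `lcp` | an $f$-atom, and $\mathit{obs}$ of each list argument, including a list result | the lemma for $f$, and (B0) for each list |

The definition of $\mathit{lem}_{\mathit{rev}}$ also contains a spare atom.

In each definition, unfold the first atom. Then unfold every $\mathit{obs}$ atom whose list argument is a constructor term, as long as possible. Except for the recursive case of `rev`, and apart from a spare atom, what remains is one of the following:

- no atoms;
- an instance of the body of the same definition;
- in the base cases of `app` and `lcp`, the body of $\mathit{lem}_1$ or $\mathit{lem}_0$.

Fold these conjunctions. The resulting clauses are the base cases and steps of the usual structural inductions, and the meanings satisfy them. Indeed, a list that loses its head has its length and observed index decreased by one. Index $0$ reads the head, and the other indices are covered by the body atom. For `sub`, if the head is kept, then $a\le0<b$, and both $i$ and $k$ decrease by one. If it is dropped, then either $b\le0$ and the result has length $0$, or $a>0$ and $a^+,b,|x|,i$ all decrease by one.

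The recursive case of `rev` leaves

$$\mathit{rev}(X,Y),\ \mathit{unit}(E,W),\ \mathit{app}(Y,W,Z),\ \mathit{obs}(X),\ \mathit{obs}(Z).$$

Here $X$ is observed at index $i-1$ and $Z$ at index $k$. The head has level 2, so Lemma 3 applies with $n=1$. Add two copies of $\mathit{obs}(Y)$ at index $k$, and two copies of $\mathit{obs}(W)$ at index $0$. The value $0$ is obtained by adding and unfolding an atom for $\mathit{minus}(k,k)$. Fold with $\mathit{lem}_{\mathit{rev}}$, $\mathit{lem}_{\mathit{unit}}$ and $\mathit{lem}_{\mathit{app}}$.

The meanings give $|Z|=|X|+1$. Suppose $0\le i\le|X|$ and $i+k=|X|$. If $i=0$, they give $Z[k]=W[0]=E$. Otherwise they give $Z[k]=Y[k]=X[i-1]$. So this clause is satisfied as well.

We can now *insert* any instance of a basic lemma into a clause that has level at least 3 and a spare atom. By Lemma 3, add the missing atoms for the terms of the instance. Choose arbitrary terms for indices and parameters that the lemma does not mention. Duplicate the required atoms, and fold the copies with the corresponding definition. For (B8), unfold the copy instead. Under the meanings, the new body entails the instance.

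### 6.3 Deriving the induction

Let $\psi(\bar x,\bar v)$ be a verification condition, with candidate $\Gamma,\bar t_1,\dots,\bar t_r$. Let $\Phi(\bar x)$ be $\mathit{Fl}(\psi)$ together with the `len` atoms for $\bar x$. Define

$$\mathit{ind}_\psi(\dots)\leftarrow\mathit{list}(C),\ \mathit{len}(C,N),\ \Phi(\bar x),\ \mathit{nil}(U),$$

with meaning $(\|\bar x\|<N\rightarrow\psi)^\circ$. This predicate has level 3. Unfold $\mathit{list}(C)$ and then $\mathit{len}(C,N)$.

If $C=[\,]$, then $N=0$. Insert (B0) for each component of $\bar x$, and delete all library atoms. The body entails $\|\bar x\|\ge0$, so the meaning of the head holds.

If $C=[E|C']$, the body contains $N=N'+1$, $\mathit{list}(C')$ and $\mathit{len}(C',N')$. Insert $\Gamma$, and add the missing atoms for the terms $\bar t_i$ and for each $\Phi(\bar t_i)$. Put

$$\chi_i=\big(\|\bar t_i\|<\|\bar x\|\wedge\neg\psi(\bar t_i,\bar v)\big)^\circ .$$

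For each inequality in these constraints, compute its two sides by adding and unfolding `one` and `minus` atoms. Then add a `case` atom for the two sides and unfold it. The constraint of each resulting clause determines the truth values of all $\chi_i$.

In each such clause, let $\bar t$ be some $\bar t_i$ for which $\chi_i$ is true. If there is none, let $\bar t=\bar x$. Using the definition of $\mathit{ind}_\psi$, fold $\mathit{list}(C')$, $\mathit{len}(C',N')$, a copy of $\Phi(\bar t)$ and a new `nil` atom. All remaining library atoms have level at most 2. Delete them.

Suppose that the candidate is a certificate, that the body holds, that $\|\bar x\|<N$, and that $\psi^\circ$ is false. Then some $\chi_i$ is true, so the chosen tuple satisfies $\|\bar t\|<\|\bar x\|\le N'$ and falsifies $\psi(\bar t,\bar v)^\circ$. This contradicts the meaning of the folded atom. Hence the clause is satisfied.

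### 6.4 Proof of Theorem 1

For each predicate $p$ of $P$, define

$$p'(\dots)\leftarrow p(\bar X),\ A_p,\ \mathit{Fl}(\varphi_p),\ \mathit{nil}(U),$$

where $A_p$ consists of the `abs` atoms that compute the list variables of $\varphi_p$ from $\bar X$. This predicate has level 4, and its meaning is $\varphi_p^\circ$.

Unfold $p(\bar X)$. Each resulting clause, and each goal of $P^+$, corresponds to a clause of $P$. Let $\psi(\bar x,\bar v)$ be the verification condition of that clause, and proceed as follows.

1. For each body atom $q(\bar s)$ with $q$ in $P$, add the corresponding instances of $A_q$ and $\mathit{Fl}(\varphi_q)$. Duplicate them. Fold $q(\bar s)$, the copies and a new `nil` atom, using the definition of $q'$.
2. Unfold `abs` on constructor terms as long as possible. Use R5 to merge library atoms with equal predicates and inputs, leaving the spare atom alone. The body now contains $\mathit{Fl}(\psi)$.
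3. Add the missing atoms for $\|\bar x\|$, for the list $C=[1]\,x_1\cdots x_m$ formed from the components of $\bar x$, and for its length $N$. Insert the instances of (B3) and (B4) that give $N=1+\|\bar x\|$.
4. Add $\mathit{list}(C)$ and a new `nil` atom. This is allowed because the head has level greater than 3. Fold with the definition of $\mathit{ind}_\psi$, and delete all remaining library atoms.

Under the meanings, the resulting body entails $\psi^\circ$. It also entails the premises of $\psi^\circ$, namely the original constraint and the formulas for the body atoms. Hence it entails the meaning of the head.

Let $T$ consist of all the clauses derived in this section. They have basic types and contain only new predicates. Every definition used for folding was unfolded on an atom of its own level, so (U) holds. Thus $P$ reduces to $T$, for any choice of candidates.

If the interpretation is a word model, then Theorem 2 supplies certificates for all verification conditions. With these as candidates, the meanings form an LIA-definable model of $T$. ∎

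Our folding steps need not satisfy the sufficient condition for completeness given in [1]. The satisfiability of $T$ follows instead from the explicit model.

### 6.5 Termination, soundness and completeness

> **Algorithm $\mathcal A$.** *Input:* a finite set $P$ of CHCs.
>
> For $k=1,2,\dots$:
>
> 1. Enumerate the word interpretations of $P$, together with a candidate for each verification condition, up to total size $k$. If for one such choice all candidates are certificates, return the set $T$ constructed from it.
> 2. If $P$ has a ground refutation of size at most $k$, return the set $T$ constructed from the interpretation with every $\varphi_p$ true and from empty candidates.

**Theorem 3.** *Algorithm $\mathcal A$ terminates exactly when $P$ has a word model or is unsatisfiable. If it returns $T$, then $P$ reduces to $T$, and $T$ is satisfiable if and only if $P$ is. When $T$ is satisfiable, it has an LIA-definable model.*

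*Proof.* Each round is effective, because LIA is decidable. By Theorem 2, Step 1 succeeds in some round exactly when $P$ has a word model. Step 2 succeeds in some round exactly when $P$ is unsatisfiable. After Step 1, both $P$ and $T$ are satisfiable, and $T$ has the model constructed above. After Step 2, $T$ is unsatisfiable by soundness. ∎

**Corollary 1.** *Let $D$ be a finite set of definite clauses whose least model is defined by a word interpretation, with an abstraction that maps each abstracted ADT onto $\mathbb Z^*$. Then $\mathcal A$ terminates on $D\cup G$ for every finite set $G$ of goals over the predicates of $D$.*

*Proof.* If $D\cup G$ is satisfiable, then $M(D)$ is a model of it. The given interpretation is then a word model. ∎

The corollary covers the examples of Section 2. It also covers the property $\mathit{rev}(\mathit{append}(\mathit{rev}(x),y))=\mathit{append}(\mathit{rev}(y),x)$, which [1] lists among those that its implementation does not solve.

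## 7 Limits of the Method

We first show that differential replacement cannot be omitted. Let $P$ consist of clauses 1 and 2 of Section 2 and the goal

```
false :- append(X,X,Z), append(Y,Y,[E|Z]).
```

By parity of lengths, $P$ is satisfiable. It has the word model $z=xy$.

**Theorem 4.** *Every set $T$ to which this $P$ reduces by rules R1–R6 is unsatisfiable.*

*Proof.* Let $k$ exceed the size of every definition in the sequence. Write $0^iX$ for the list $X$ preceded by $i$ zeros. For $i,j\ge0$, put $a=\max(0,j-i-1)$ and $b=\max(0,i+1-j)$, and let

$$B_{ij}:\qquad \mathit{append}(X,0^iX,0^aZ),\ \ \mathit{append}(Y,0^jY,0^bZ),\ \ \mathit{nil}(U).$$

In this proof, an *instance* of a clause assigns values to its integer variables so that its constraint holds. It *fits* $(i,j)$ if a substitution maps its atoms with predicates in $P^+$ to distinct atoms of $B_{ij}$. Its *rank* is then $i+j$, plus one if it has no `nil` atom. The goal of $P^+$, with $E=0$, fits $(0,0)$.

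Suppose a rule is applied to a clause with a fitting instance. We claim that some resulting clause has a fitting instance that keeps the assigned values.

- If an `append` atom is unfolded, use the recursive clause with element $0$. The result fits $(i+1,j)$ or $(i,j+1)$. Unfolding `nil` removes that atom. In both cases the rank increases.
- Rule R4 does not apply. Neither does R5, since the two `append` atoms have different first arguments.
- Rules R3 and R6 only remove atoms of $P^+$. For R3, the corresponding instance of the definition also fits, with at least the same rank.

Now consider a fitting instance of a definition used for folding, whose head $H$ has basic types. We show that $H\in M(\mathit{Definite}(T))$.

First suppose $i>k$. If an atom of the body maps to the first atom of $B_{ij}$, then its second argument has the form $0^{i'}W$, where $W$ is a variable and $i'<i$. The image $0^{i-i'}X$ of $W$ occurs only once in $B_{ij}$. So $W$ occurs only once in the body.

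Apply the substitution to all other variables. Set $X=U=[\,]$, and let $Y$ be a sufficiently long list of zeros. We can choose $Z$ to make the second `append` atom true, and then choose $W$, if present, to make the first one true. Thus the body has a true ground instance, and the soundness result of Section 4.1 gives $H\in M(\mathit{Definite}(T))$. The case $j>k$ is symmetric.

For $i,j\le k$, use downward induction on the rank. By (U), the definition is unfolded. Follow fitting instances from it to a clause of $T$. Each body atom of that clause was introduced by folding, with a fitting instance of a definition of greater rank. All these atoms are therefore in $M(\mathit{Definite}(T))$, and so is $H$.

Finally, follow fitting instances from the initial goal. We reach a goal of $T$ whose body is true in $M(\mathit{Definite}(T))$. ∎

Lengths are used throughout our proofs, but they cannot be admitted freely in the properties to be proved.

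**Proposition 1.** *There is a satisfiable set of clauses, consisting of one goal and the definitions of `append` and `len`, that does not reduce to any set with an LIA-definable model.*

*Proof.* Gambhir [5, Theorem 5] proves that satisfiability of finite conjunctions of word equations and length equalities over $\{0,1\}$ is undecidable. Allowing all integers as letters changes nothing, since the extra letters can be mapped to $0$.

Each such conjunction can be written as the body of a goal over `append` and `len`. Unsatisfiability of the resulting clauses is recursively enumerable, so their satisfiability is not. But reducibility to a set with an LIA-definable model is recursively enumerable, and it implies satisfiability. ∎

## 8 Related Work and Conclusions

The rules and their soundness come from De Angelis et al. [1]. Their completeness theorem says that certain derivations preserve satisfiability. It does not say that a successful derivation exists. The termination theorem of [2] covers some programs outside our class, including programs with lengths, but it restricts both the recursion and the sharing in goals. The later algorithm of [3] always removes ADTs for contracts given by catamorphisms. Katsura et al. [8] discuss completeness relative to the existence of a suitable catamorphism. Our hypothesis instead allows invariants that equate whole lists.

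The closest work on word equations is that of Nepeivoda [15]. She proves that unfold/fold specialization of suitable interpreters solves quadratic equations, one-variable equations, and a class of regular-ordered equations with repetitions. Le [11] uses cyclic proofs for restricted fragments, and Przybocki and Barrett [17] study when Nielsen transformations terminate. We know of no earlier completeness theorem for fold/unfold, or for induction with universal hypotheses, that covers arbitrary word equations. Theorem 2 is consistent with the negative result of Hetzl and Vierling [6]. We use a richer library, and our induction hypothesis ranges over all shorter tuples.

We do not claim decidability as a contribution. It goes back to Makanin [13], with extensions to involution and regular constraints [4] and to sequences over infinite alphabets [7].

The two cases of Lemma 1 adapt ideas from that literature. Case 1 follows the reduction of periodicity to linear equations by Makanin and by Kościelski and Pacholski [10]. We use runs in place of primitive roots, which need not exist in a word system. Case 2 follows Plandowski's factorization at critical words [16], in the form used with involution in [4]. Shortening a solution in a limit structure is the idea of Rips and Sela [18], and $\Lambda$-words are surveyed in [9]. What we add is that both shortenings need only finitely many cuts and only the basic lemmas, so that compactness turns them into a finite inductive proof.

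Nonstandard models have also been used to describe the power of quantifier instantiation for functional programs [14]. Our basic lemmas are close to the usual axioms for sequences in SMT [19].

Three questions remain open here. The first is whether certificates can be found by a practical search. The second is whether the library can be dispensed with, so that the clauses for `append` suffice. The third is whether Theorem 2 extends to properties that are not finite-state, such as sortedness.
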